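# Joint Approximation of Uniform Random Rotations by Two-Stage Hadamard Rotations: A Threshold at $d^{0.6589\ldots}$ Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two randomized Walsh–Hadamard stages are a common fast substitute for a uniform random rotation of $\mathbb R^d$. Zilca and Mendelson showed that, for the input $e_1$, each output coordinate is close in law to its uniform-spherical counterpart, while the full output vector is not. We determine what happens in between. For $r=d^\gamma$ coordinates scaled by $\sqrt d$, the smallest joint Wasserstein-1 distance over all choices of coordinates is $d^{\omega(\gamma)+o(1)}$, where
$$\omega(\gamma)=\max\Big\{h^{-1}(\gamma)+\tfrac{\gamma-1}{2},\ 2\gamma-\tfrac32\Big\}$$
and $h$ is the binary entropy function. On the positive side, uniformly random coordinates attain this rate, and their distance vanishes when $\gamma<\gamma_*=0.6589\ldots$. On the negative side, the distance diverges for every choice of coordinates when $\gamma>\gamma_*$. The threshold lies beyond the $\sqrt d$ range of general Wasserstein central limit theorems. It is set by divisibility relations among Walsh coefficients.

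## 1 Introduction

Let $d=2^n$, let $H$ be the unnormalized Walsh–Hadamard matrix, and let $D^{(1)},D^{(2)}$ be independent random sign diagonals. The two-stage rotation
$$T(u)=\tfrac1d\,HD^{(1)}HD^{(2)}u$$
takes $O(d\log d)$ operations. It is used in place of $Ru$, where $R$ is a Haar-distributed orthogonal matrix.

Zilca and Mendelson [1] compared these two laws and found opposite behavior at two extremes for the input $e_1$. After scaling by $\sqrt d$, the Wasserstein-1 distance is $d^{-1/2+o(1)}$ for one coordinate and of order $\sqrt d$ for all $d$ coordinates. Both of their lower bounds measure distance to a discrete set: a one-dimensional lattice in the first case, and a rotated hypercube in the second. This suggests that the two results are the endpoints of a single curve.

> How many coordinates of $T(e_1)$ can be read before their joint law separates from that of $Re_1$, and which coordinates should be read?

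For a set $S$ of coordinates, define
$$\Delta(S)=W_1\big(\sqrt d\,[T(e_1)]_S,\ \sqrt d\,[Re_1]_S\big),$$
with Euclidean transport cost. Every coordinate has variance one in this normalization.

### 1.1 What we prove

Let $b(r)$ be the mean Hamming weight of the $r$ lightest points of $\{0,1\}^n$. For large $d$, every set of $r$ coordinates satisfies
$$\Delta(S)\ \ge\ c\Big(2^{b(r)}\sqrt{\frac rd}+\frac{r^2}{d^{3/2}}\Big).$$
If $r\le d^{1-\delta}$, a uniformly random set of $r$ coordinates satisfies
$$\mathbb E\,\Delta(S)\ \le\ (\log_2 d)^{C}\,2^{b(r)}\sqrt{\frac rd}+C\frac{r^2}{d^{3/2}},\qquad C=C(\delta).$$
These are Theorems 5.1 and 4.1.

Let $h^{-1}:[0,1]\to[0,\frac12]$ be the inverse of the binary entropy function. If $r=d^{\gamma+o(1)}$, then $2^{b(r)}=d^{h^{-1}(\gamma)+o(1)}$. The two bounds therefore give the exponent $\omega(\gamma)$ in the abstract, with the trivial bound $\Delta(S)\le2\sqrt r$ covering $\gamma=1$. The values $\omega(0)=-\frac12$ and $\omega(1)=\frac12$ are the exponents found in [1].

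The function $\omega$ changes sign at the solution of
$$\gamma_*=h\Big(\frac{1-\gamma_*}{2}\Big),\qquad \gamma_*=0.6589\ldots.$$
A second transition occurs at $\gamma\approx0.851$. Above it, the term $r^2/d^{3/2}$ dominates, and for each fixed $\gamma<1$ the bounds agree up to a constant factor.

### 1.2 Why this matters

A marginal bound controls expected sums of scalar losses. A bound on $\Delta(S)$ controls every Lipschitz function of the selected coordinates, such as their maximum or their distance to an arbitrary codebook. Uniform sampling after two stages is the rerandomized subsampled Hadamard transform discussed in [1], whose joint law is not analyzed there.

The choice of coordinates also matters. Leading blocks of coordinates already fail at size $\sqrt d$, whereas random sets succeed at polynomially larger sizes. No selection rule improves on the exponent of random sampling.

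### 1.3 Limitations

The matching bounds concern basis inputs, which all have the same output law. The lower bound therefore also holds for the worst input, but the upper bound does not extend to every input. For $u=(e_1+e_2)/\sqrt2$, the output coordinates come in pairs of equal absolute value, and a random set of size much larger than $\sqrt d$ is likely to contain such a pair. We do not optimize logarithmic factors or treat other Hadamard matrices.

## 2 Related work

**Distributional guarantees for Hadamard rotations.** Ben-Basat et al. [2] improved the one-coordinate upper bounds of [1] to $O(d^{-1/2})$. They also obtained guarantees for blocks of fixed size using three stages. Here the number of coordinates grows polynomially with $d$.

**High-dimensional central limit theorems.** For $d$ i.i.d. isotropic summands in $\mathbb R^r$ with bounded entries, the Wasserstein bounds of [3, 4, 5] have order $r/\sqrt d$, up to logarithms. Zhai [3] used distance to a lattice to show that this is sharp in general. Our summands are independent multiples of the columns of a Hadamard submatrix. Our rate is polynomially smaller than $r/\sqrt d$ for every $0<\gamma<1$.

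**Walsh spectra of random Boolean functions.** The vector $T(e_1)$ is the Fourier spectrum of a random Boolean function. Denisov [6] studied local limits for its low-degree part. Canfield et al. [7] estimated the probability that all coefficients of degree at most $k$ vanish, for $k$ up to a constant times $n/\log n$. This involves $d^{o(1)}$ coefficients, and the factor $2^{rb(r)}$ already appears in their formula. Kuperberg, Lovett and Peled [8] gave a general lattice local limit theorem when the number of summands exceeds a large power of the dimension.

**Lattices and codes.** Our upper bound uses the reverse Minkowski theorem of Regev and Stephens-Davidowitz [9]. We check its hypothesis through the uniqueness of the densest sublattice, a standard device from reduction theory [10]. The preprint [11] applies reverse Minkowski to Fourier lattices on the cube, to decide when low-degree coefficients determine a random Boolean function. It attributes that method to the manuscript *Actual two-colorings from stable moment lattices*. We also need a coarse form of erasure correction for Reed–Muller codes, a problem studied in [12, 13]. We derive it from an inequality of Nie and Wang [14] by Talagrand's induction method [15].

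## 3 Setup and preliminaries

Index coordinates by $\mathbb F_2^n$, so that $H_{sz}=\chi_s(z)=(-1)^{s\cdot z}$. Write $r=|S|$ and $\alpha=r/d$. Unmarked vector norms are Euclidean.

### 3.1 Reduction to a projected hypercube

For $U\subseteq\mathbb F_2^n$, let $V_U\subseteq\mathbb R^d$ be the span of $\{\chi_s:s\in U\}$, and let $P_U$ be the orthogonal projection onto it. Put $V=V_S$ and $P=P_S$.

As in [1], $\sqrt d\,T(e_1)=d^{-1/2}H\sigma$ with $\sigma$ uniform on $\{\pm1\}^d$. Identify $\mathbb R^S$ with $V$ through the orthonormal basis $d^{-1/2}\chi_s$. For $Z\sim\mathcal N(0,I_d)$, set
$$Y=P\sigma,\qquad X=\sqrt d\,PZ/\|Z\|,\qquad G=PZ.$$
Then $\Delta(S)=W_1(Y,X)$. Cauchy–Schwarz and $\mathbb E(\|Z\|-\sqrt d)^2\le2$ give
$$W_1(X,G)\le\sqrt{2\alpha}.\tag{1}$$

Since $P_{zz'}=d^{-1}\sum_{s\in S}\chi_s(z+z')$, we have $|P_{zz'}|\le P_{zz}=\alpha$ and $\sum_{z'}P_{zz'}^2=\alpha$. Define $\tau=\tau(S)>0$ by
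$$\tau^2=\sum_{z,z'}P_{zz'}^4=d^{-2}\,\#\{(s_1,\dots,s_4)\in S^4:\ s_1+s_2+s_3+s_4=0\}.\tag{2}$$
In particular, $\tau\ge1/d$ and $\tau\ge\alpha^2\sqrt d=r^2/d^{3/2}$.

**Lemma 3.1.** *Let $(\xi_z)$ be jointly Gaussian centered vectors with $\mathbb E\,\xi_z\xi_{z'}^\top=(P_{zz'}/\alpha)I$. Let $F$ be an odd real function in Gaussian $L^2$, with degree-$i$ Hermite components $F_i$. Then*
$$\mathbb E\big\|P\big(F(\xi_z)\big)_z\big\|^2\le d\,\|F_1\|_{L^2}^2+\alpha^{-3}\tau^2\|F\|_{L^2}^2.$$

*Proof.* The left side equals $\sum_{i\text{ odd}}\|F_i\|_{L^2}^2\,\alpha^{-i}\sum_{z,z'}P_{zz'}^{i+1}$. The coefficient of $\|F_1\|_{L^2}^2$ is $d$, and the other coefficients are at most $\alpha^{-3}\tau^2$. ∎

### 3.2 The lattice generated by the selected rows

For $I\subseteq[n]$, write $s^I=\prod_{i\in I}s_i$. Given $U\subseteq\mathbb F_2^n$, scan the sets $I$ by increasing size, breaking ties lexicographically. Keep $I$ if $s^I$, as a function on $U$, is not an $\mathbb F_2$-combination of earlier monomials. Call the resulting family $\mathcal M(U)$.

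This family has $|U|$ members. Those of size at most $j$ give a basis for the restrictions to $U$ of polynomials of degree at most $j$. It is a *down-set*, meaning that it is closed under taking subsets. Indeed, a relation that rejects $I$, multiplied by $s_i$ with $i\notin I$, rejects $I\cup\{i\}$.

Call $U$ *$k$-independent* if every function $U\to\mathbb F_2$ is the restriction of a polynomial of degree at most $k$.

Let $L_U\subseteq\mathbb Z^U$ be the lattice generated by the columns $(\chi_s(z))_{s\in U}$. It contains $d\,\mathbb Z^U$ because $H^2=dI$. Its index is therefore a power of two, which we write as $2^{\iota(U)}$.

**Lemma 3.2.** *For nonempty $U$,*
$$|U|\,b(|U|)\le\iota(U)\le\sum_{I\in\mathcal M(U)}|I|,$$
*and*
$$\det(P_U\mathbb Z^d)=2^{\iota(U)}d^{-|U|/2}=\det(\mathbb Z^d\cap V_U)^{-1}.$$

*Proof.* Identify $z$ with its support and regard each $s_i$ as an integer. Then
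$$\chi_s(z)=\prod_{i\in z}(1-2s_i)=\sum_{I\subseteq z}(-2)^{|I|}s^I.$$
By Möbius inversion, $L_U$ is generated by the vectors $2^{|I|}(s^I)_{s\in U}$. Its index is the greatest common divisor of the maximal minors of this generating matrix. Every such minor is divisible by $2^{|U|b(|U|)}$. The minor indexed by $\mathcal M(U)$ is an odd multiple of $2^{\sum_{I\in\mathcal M(U)}|I|}$. This proves the inequalities.

Finally, $P_U\mathbb Z^d$ is isometric to $d^{-1/2}L_U$, and its dual in $V_U$ is $\mathbb Z^d\cap V_U$. ∎

### 3.3 Combinatorial estimates

Let $j(N)$ be the least $j$ with $\binom n{\le j}\ge N$. Suppose that $r\le N\le d^{1-\delta}$ and that $d$ is large in terms of $\delta$. With constants depending on $\delta$,
$$j(N)\le(\tfrac12-c)n,\qquad j(N)\le b(r)+C\log(2N/r).\tag{3}$$
The first bound is the usual entropy estimate. In that range, $\binom n{\le i-1}\le(1-c)\binom n{\le i}$. This geometric growth bounds both $j(N)-j(r)$ and $j(r)-b(r)=r^{-1}\sum_{i<j(r)}\binom n{\le i}$, giving the second bound.

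A *$p$-random set* contains each point independently with probability $p$. The next lemma is proved in Appendix A.

**Lemma 3.3.**

*(a) If $\mathcal M\subseteq2^{[n]}$ is a down-set with $|\mathcal M|\le2^{(1-\delta)n}$, and $n$ is large in terms of $\delta$, then $\sum_{I\in\mathcal M}(|I|-n/2)_+\le|\mathcal M|$.*

*(b) Let $\mathcal G$ be a nonempty down-set on a finite ground set, and let $p<1/2$. If $A$ is $p$-random and $A'$ is $2p$-random, then*
$$\mathbb E\,2^{\min_{E\in\mathcal G}|A\setminus E|}\le1/\mathbb P(A'\in\mathcal G).$$

### 3.4 Cited inequalities

Besides the Harris, Efron–Stein and Prékopa–Leindler inequalities, we use the following results.

- **Reverse Minkowski [9].** If every sublattice of a lattice $\Lambda\subset\mathbb R^N$ has determinant at least one, then $\sum_{y\in\Lambda}e^{-100\pi(\log N+2)^2\|y\|^2}\le3/2$.
- **Dual Sudakov [16].** For any norm $\|\cdot\|_*$ on $V$, the Euclidean unit ball of $V$ is covered by $\exp\big(C(\mathbb E\|G\|_*)^2/\eta^2\big)$ balls of $\|\cdot\|_*$-radius $\eta$.
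- **Logarithmic Sobolev [17].** If $\nu$ has density proportional to $e^{-\mathcal E}$ and $\mathcal E-a\|\cdot\|^2$ is convex, then $\mathrm{KL}(\mu\|\nu)\le\frac1{4a}\mathbb E_\mu\|\nabla\log(d\mu/d\nu)\|^2$.
- **Gaussian transport [18].** Every random vector $Y'$ in $V$ satisfies $W_1(Y',G)^2\le2\,\mathrm{KL}(Y'\|G)$.

## 4 Positive result: joint approximation on random coordinates

**Theorem 4.1 (Random coordinates).** *For each $\delta\in(0,1)$ there is $C$ such that the following holds. If $d=2^n\ge C$, $1\le r\le d^{1-\delta}$, and $S$ is a uniformly random set of $r$ coordinates, then*
$$\mathbb E\,\Delta(S)\le n^C\,2^{b(r)}\sqrt{r/d}+C\,r^2/d^{3/2}.$$

Throughout this section, constants may depend on $\delta$, and $d$ is large in terms of $\delta$.

### 4.1 Interpretation

The vector $Y$ lies on a translate of a lattice. For random $S$, the effective spacing of that lattice is $2^{b(r)}/\sqrt d$, up to logarithms. The first term is the cost of blurring all $r$ coordinates at this scale. The second term measures the fourth cumulants, which survive the blurring.

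### 4.2 Proof roadmap

We add Gaussian noise at the lattice scale and write the resulting $\chi^2$-divergence as an integral. Its integrand has a peak wherever a vector of $V$ is close to $\mathbb Z^d$. There are three steps.

1. We count these peaks by reverse Minkowski. Translation symmetry reduces its hypothesis to the determinants in Lemma 3.2.
2. The count loses a factor $n^2$ in the exponent, which is too much. We recover it by counting on subcubes of relative size about $n^{-3}$.
3. Convexity compares every peak with the central one, and the logarithmic Sobolev inequality bounds the central peak in terms of $\tau$.

### 4.3 Auxiliary lemmas

Put $q=\lceil4/\delta\rceil$, $\ell=\lceil3\log_2n\rceil$ and $K=2^\ell\in[n^3,2n^3)$. Fix disjoint blocks $J_1,\dots,J_q\subseteq[n]$ of size $\ell$. Let $s^{(i)}\in\mathbb F_2^{n-\ell}$ be $s$ with block $J_i$ deleted, and let $S^{(i)}$ be the image of $S$ under this deletion. Call $S$ *$k$-regular* if:

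- **(R1)** every $S^{(i)}$ is $k$-independent;
- **(R2)** for every $s\in S$ there is an $i$ such that $s$ is the only preimage of $s^{(i)}$ in $S$.

**Lemma 4.2.** *Let $r\le d^{1-\delta}$ and $k=j(4Kr)+\lceil\log_2(4n)\rceil$. A uniformly random $r$-set is $k$-regular with probability at least $1-d^{-2}$.*

*Proof.* Regularity passes to subsets, and an $\alpha$-random set has at least $r$ elements with probability at least $1/2$. At the cost of a factor two in the failure probability, we may thus take $S$ to be $\alpha$-random.

For fixed $s$, the $q$ fibers through $s$ meet only at $s$. Hence (R2) fails with probability at most $d(K\alpha)^q\le K^qd^{-3}$.

For (R1), put $j=j(4Kr)$ and $d'=d/K$. Then $\binom{n-\ell}{\le j}\ge K^{-1}\binom n{\le j}\ge4r$. The set $S^{(i)}$ is $p$-random for some $p\le r/d'$.

For $E\subseteq\mathbb F_2^{n-\ell}$, let $\overline E$ be the common zero set of the polynomials of degree at most $j$ that vanish on $E$. Restriction to $E$ and restriction to $\overline E$ have the same kernel in these degrees. So $\mathcal M(\overline E)$ has at most $|E|$ members of size at most $j$. By Harris's inequality it has at least $|\overline E|\binom{n-\ell}{\le j}/d'$ such members. This is the argument of [14], and it gives $|\overline E|/d'\le|E|/(4r)$.

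Fix $s\in\mathbb F_2^{n-\ell}$ and consider the down-set $\mathcal G=\{E:s\notin\overline E\}$. By translation invariance, a $2p$-random set $A'$ satisfies
$$\mathbb P(A'\notin\mathcal G)=\mathbb E|\overline{A'}|/d'\le1/2.$$
Apply Lemma 3.3(b) and Markov's inequality. Except with probability $2d^{-4}$, some polynomial of degree at most $j$ equals one at $s$ and is nonzero at fewer than $4n$ points of $S^{(i)}$.

A random affine function equal to one at $s$ vanishes at any other given point with probability $1/2$. Multiplying by $\lceil\log_2(4n)\rceil$ suitable affine functions therefore removes all the remaining points other than $s$. A union bound over $s$ and $i$ shows that (R1) fails with probability at most $2qd^{-3}$. ∎

**Lemma 4.3 (Counting integer vectors).** *Let $S$ be $k$-independent, with $|S|\le d^{1-\delta}$ and $\varepsilon=2^k/\sqrt d\le1$. Define*
$$\|x\|_\varepsilon^2=\|x-Px\|^2+\varepsilon^2\|Px\|^2.$$
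*Then $\|m\|_\varepsilon\ge1/2$ for every nonzero $m\in\mathbb Z^d$. Moreover, for all $t\ge0$,*
$$\#\{m\in\mathbb Z^d:\|m\|_\varepsilon^2\le t\}\le2e^{Cn^2t}.$$

*Proof.* Write $\det_\varepsilon$ for determinants in this Euclidean norm. We show that every sublattice $\Lambda\subseteq\mathbb Z^d$ satisfies
$$2^{\operatorname{rank}\Lambda}\det\nolimits_\varepsilon\Lambda\ge1.\tag{4}$$
The first claim is the rank-one case. The second follows from reverse Minkowski applied to $2\mathbb Z^d$.

Only finitely many sublattices have determinant below a given bound, so the left side of (4) has a minimum. The standard inequality
$$\det\nolimits_\varepsilon(\Lambda\cap\Lambda')\,\det\nolimits_\varepsilon(\Lambda+\Lambda')\le\det\nolimits_\varepsilon\Lambda\,\det\nolimits_\varepsilon\Lambda'$$
and additivity of ranks show that a sum of minimizers is a minimizer. There is therefore a unique largest minimizer $\Lambda$.

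Translations of $\mathbb F_2^n$ permute coordinates and preserve $\|\cdot\|_\varepsilon$, so they preserve $\Lambda$. Its real span is translation invariant, and hence equals $V_U$ for some $U$. Minimality gives $\Lambda=\mathbb Z^d\cap V_U$. Thus
$$\det\nolimits_\varepsilon\Lambda=\varepsilon^{|U\cap S|}\det(\mathbb Z^d\cap V_U).$$
We may assume $U\ne\emptyset$.

If $|U|\ge n|S|$, this determinant is at least $2^{-n|S|/2}\ge2^{-|U|}$, because an integer lattice has determinant at least one.

Otherwise $|U|\le d^{1-\delta/2}$. Since $U\cap S$ is $k$-independent, $\mathcal M(U)$ has at least $|U\cap S|$ members of size at most $k$. Lemmas 3.2 and 3.3(a) give
$$\iota(U)\le k|U\cap S|+\tfrac n2|U\setminus S|+|U|.$$
Consequently,
$$\log_2\det\nolimits_\varepsilon\Lambda=(k-\tfrac n2)|U\cap S|+\tfrac n2|U|-\iota(U)\ge-|U|.$$
This proves (4). ∎

The integrand below is built from the $i\pi$-periodic function
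$$\psi(\zeta)=|\cosh\zeta|^2e^{-2(\operatorname{Re}\zeta)^2},\qquad\zeta\in\mathbb C.$$
The next lemma is proved in Appendix A.

**Lemma 4.4.** *There are an absolute constant $a\in(0,1)$ and an even function $\Phi:\mathbb C\to\mathbb R$ such that $\Phi(\zeta)-a|\zeta|^2$ is convex and Lipschitz, $\psi\le e^{-\Phi}$ on the strip $|\operatorname{Im}\zeta|\le3\pi/4$, and $\psi=e^{-\Phi}$ near zero.*

**Lemma 4.5 (Summing over peaks).** *Let $S$ be $k$-regular, with $r\le d^{1-\delta}$ and $\varepsilon=2^k\sqrt{K/d}\le1$. For $f\in V$, put*
$$\rho(f)=\operatorname{dist}(f,\mathbb Z^d)^2+\varepsilon^2\|f\|^2.$$
*There is a partition of $V$ into convex, possibly empty cells $(C_m)_{m\in\mathbb Z^d}$ such that $\|f-m\|_\infty\le3/4$ on $C_m$ and*
$$\sum_{m\ne0}e^{-a\rho_m}\le d^{-2},\qquad\text{where }\rho_m=\inf_{C_m}\rho.$$

*Proof.* **Step 1: restrict to subcubes.** For each $i$, fixing the bits in $J_i$ divides $\mathbb F_2^n$ into $K$ subcubes. Let $Z_i$ be any one of them, and let $g=\sum_{s\in S}g_s\chi_s$. The restriction $g|_{Z_i}$ lies in $V_{S^{(i)}}$. By Parseval, its squared norm is at least $d/K$ times the sum of $g_s^2$ over those $s$ that are the only preimage of $s^{(i)}$. So (R2) gives
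$$\|g\|^2\le K\sum_{i=1}^q\|g|_{Z_i}\|^2.\tag{5}$$

Let $\rho(f)\le t$. For each $i$, choose a subcube $Z_i$ that contributes at most $t/K$ to $\rho(f)$. Let $m_i$ be a nearest integer vector to $f|_{Z_i}$, and call $(Z_i,m_i)_{i\le q}$ the *signature* of $f$.

By (R1), Lemma 4.3 applies to $S^{(i)}$ in dimension $d/K$, with $\delta/2$ in place of $\delta$. In the corresponding norm,
$$\|m_i\|_\varepsilon\le\|m_i-f|_{Z_i}\|+\varepsilon\|f|_{Z_i}\|\le\sqrt{2t/K}.$$
There are thus at most $(2Ke^{Cn^2t/K})^q\le n^Ce^{Ct/n}$ signatures. By (5), two vectors with the same signature are at distance at most $2\sqrt{qt}$.

If $t<K/8$, every $m_i$ is zero, and (5) gives $\|f\|^2\le qt$. Since $\|f\|_\infty\le\sqrt\alpha\,\|f\|$ on $V$,
$$\rho(f)<K/8\quad\Longrightarrow\quad\|f\|_\infty<1/4.\tag{6}$$

**Step 2: cover in the maximum norm.** We have $\mathbb E\|G\|_\infty\le C\sqrt{\alpha n}$. By dual Sudakov, a Euclidean ball of radius $2\sqrt{qt}$ in $V$ is covered by at most $e^{Ct\alpha n^3}\le e^{t/n}$ maximum-norm balls of radius $1/(2n)$. Hence $\{\rho\le t\}$ is covered by at most $n^Ce^{Ct/n}$ maximum-norm balls of radius $1/n$ with centers in $\{\rho\le t\}$.

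**Step 3: round at random thresholds.** Let $\theta_z$ be independent and uniform on $[1/4,3/4]$, and define
$$C_m=\{f\in V:\ m_z+\theta_z-1<f_z\le m_z+\theta_z\text{ for all }z\}.$$
Consider a ball from Step 2, with center $f$. It meets at most $2^N$ cells, where $N$ counts the coordinates with $\operatorname{dist}(f_z,\theta_z+\mathbb Z)\le1/n$.

Only coordinates with $\operatorname{dist}(f_z,\mathbb Z)\ge1/8$ can be counted, and there are at most $64t$ of them. Each is counted independently with probability at most $4/n$. Thus $\mathbb E2^N\le e^{256t/n}$, and
$$\mathbb E\,\#\{m:\rho_m<t\}\le n^Ce^{Ct/n}.$$
By (6), $\rho_m\ge K/8$ for every $m\ne0$. Therefore
$$\mathbb E\sum_{m\ne0}e^{-a\rho_m}\le\int_{K/8}^\infty ae^{-at}\,n^Ce^{Ct/n}\,dt\le d^{-2}.$$
Some choice of thresholds attains this bound. ∎

### 4.4 Proof of the positive theorem

Let $S$ and $\varepsilon$ be as in Lemma 4.5. With $G$ independent of $Y$, put
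$$Y^\varepsilon=(Y+\varepsilon G)/\sqrt{1+\varepsilon^2}.$$
We first prove that
$$\mathrm{KL}(Y^\varepsilon\|G)\le C\tau^2.\tag{7}$$

**An integral formula.** Let $p$ be the density of $Y^\varepsilon$ relative to the law of $G$. In orthonormal coordinates on $V$, Mehler's formula gives
$$\mathbb E\,p(G)^2=\sum_{\beta\in\mathbb N_0^r}(1+\varepsilon^2)^{-|\beta|}\,\frac{(\mathbb E\,\mathrm{He}_\beta(Y))^2}{\beta!}.$$
For $w\in V+iV$, the generating function of these Hermite moments is
$$\sum_\beta\mathbb E\,\mathrm{He}_\beta(Y)\frac{w^\beta}{\beta!}=\mathbb E\,e^{w\cdot Y-w\cdot w/2}=\prod_z\cosh(w_z)\,e^{-w_z^2/2}.$$
Here the dot product is bilinear, and $w_z$ denotes a coordinate in $\mathbb C^d$.

Let $\mu$ be the Gaussian law on $V+iV$ with density $c_\varepsilon e^{-(1+\varepsilon^2)\|w\|^2}$. Under $\mu$, the monomials $w^\beta$ are orthogonal, with squared norms $\beta!(1+\varepsilon^2)^{-|\beta|}$. This is Bargmann's isometry [19], and it yields
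$$\mathbb E\,p(G)^2=c_\varepsilon\int_{V+iV}e^{-\varepsilon^2\|w\|^2}\prod_z\psi(w_z)\,dw.\tag{8}$$

**Comparison with the central peak.** For $m\in\mathbb R^d$, define
$$\mathcal E(w,m)=\sum_z\Phi(w_z-i\pi m_z)+\varepsilon^2\|w\|^2,\qquad B(w,m)=a\|w-i\pi m\|^2+\varepsilon^2\|w\|^2.$$
The function $\mathcal E$ is jointly even, and $\mathcal E-B$ is jointly convex. For integer $m$, Lemma 4.4 bounds the integrand in (8) by $e^{-\mathcal E(w,m)}$ on the convex set $\Omega_m=\{w:\operatorname{Im}w\in\pi C_m\}$.

Take $w,w'\in\Omega_m$. Applying convexity to $(w,m)$ and $(-w',-m)$ gives
$$\mathcal E\Big(\frac{w-w'}2,0\Big)\le\frac{\mathcal E(w,m)+\mathcal E(w',m)}2-B\Big(\frac{w+w'}2,m\Big).$$
The subtracted term is at least $a\rho_m$, because $(w+w')/2\in\Omega_m$. The Prékopa–Leindler inequality, applied to $e^{-\mathcal E(\cdot,m)}\mathbf 1_{\Omega_m}$ and its reflection, now gives
$$\int_{\Omega_m}e^{-\mathcal E(w,m)}dw\le e^{-a\rho_m}\int_{V+iV}e^{-\mathcal E(w,0)}dw.$$
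Put $\kappa(\zeta)=|\zeta|^2-\Phi(\zeta)$ and $Q(w)=\sum_z\kappa(w_z)$. Summing over $m$ and using Lemma 4.5, we obtain
$$\mathbb E\,p(G)^2\le(1+d^{-2})\,\mathbb E_\mu e^{Q}.\tag{9}$$

**The central peak.** The probability measure $\nu\propto e^Q\mu$ has potential $\mathcal E(\cdot,0)$, and $\mathcal E(\cdot,0)-a\|\cdot\|^2$ is convex. The logarithmic Sobolev inequality gives
$$\log\mathbb E_\mu e^Q-\mathbb E_\mu Q=\mathrm{KL}(\mu\|\nu)\le\tfrac1{4a}\mathbb E_\mu\|\nabla Q\|^2.\tag{10}$$

On a fixed disc around zero,
$$\kappa(\zeta)=2\operatorname{Re}\big(\log\cosh\zeta-\zeta^2/2\big).$$
This function is harmonic and vanishes to order four. On every small circle centered at zero it has mean zero, and its partial derivatives are orthogonal to linear functions. By Lemma 4.4, the bounds $|\kappa|\le C|\zeta|^4$ and $|\nabla\kappa|\le C|\zeta|^3$ hold almost everywhere on $\mathbb C$.

Under $\mu$ we can write $w_z=v\,\xi_z$, where $v^2=\alpha/(2+2\varepsilon^2)$ and the vectors $\xi_z\in\mathbb R^2$ are as in Lemma 3.1. Only the region outside the disc contributes to $\mathbb E_\mu\kappa(w_z)$. Hence $|\mathbb E_\mu Q|\le Cd\,e^{-c/\alpha}$.

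Let $F(\xi)$ be either partial derivative of $\kappa$, evaluated at $v\xi$. Then $F$ is odd, $\|F\|_{L^2}^2\le C\alpha^3$, and $\|F_1\|_{L^2}\le Ce^{-c/\alpha}$. The two components of $\nabla Q$ in $V+iV$ have the form $P(F(\xi_z))_z$. Lemma 3.1 therefore gives
$$\mathbb E_\mu\|\nabla Q\|^2\le Cd\,e^{-c/\alpha}+C\tau^2.$$
Since $\alpha\le d^{-\delta}$ and $\tau\ge1/d$, equations (9) and (10) imply $\log\mathbb E\,p(G)^2\le C\tau^2$. Jensen's inequality gives (7).

**Conclusion.** We have $\mathbb E\|Y^\varepsilon-Y\|^2=2r\big(1-(1+\varepsilon^2)^{-1/2}\big)\le\varepsilon^2r$. Combining this with (1), (7) and Gaussian transport yields
$$\Delta(S)\le C\,2^k\sqrt{Kr/d}+C\tau(S).\tag{11}$$

Now take $S$ uniformly random and $k$ as in Lemma 4.2. By (3), applied with $\delta/2$, we have $\varepsilon\le1$ and $2^k\le n^C2^{b(r)}$. Irregular sets contribute at most $2\sqrt r\,d^{-2}$ to $\mathbb E\Delta(S)$.

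In (2), at most $3r^2$ quadruples have a repeated entry. The expected number with distinct entries is at most $d^3\alpha^4$. Hence
$$\mathbb E\,\tau(S)\le\sqrt3\,r/d+r^2/d^{3/2}.$$
Averaging (11) proves Theorem 4.1. ∎

## 5 Negative result: discrepancy on every set of coordinates

**Theorem 5.1 (Arbitrary coordinates).** *There are absolute constants $c,C>0$ such that, for $d=2^n\ge C$, every set $S$ of $r\ge1$ coordinates satisfies*
$$\Delta(S)\ge c\big(2^{b(r)}\sqrt{r/d}+r^2/d^{3/2}\big).$$

### 5.1 Roadmap of the proof

Each term has its own test function. The first is distance to the lattice translate that contains $Y$, which extends the one-coordinate argument of [1]. The second is a smooth statistic that detects the fourth cumulants of the entries of $P\sigma$.

### 5.2 Proof of the negative theorem

**Step 1: the lattice test.** Suppose $r\le d/2$. The vector $Y$ lies in a translate $\Gamma$ of $2P\mathbb Z^d$. By Lemma 3.2, this lattice has determinant $\lambda^r$, where
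$$\lambda=2^{1+\iota(S)/r}/\sqrt d\le2.$$
It contains $r$ independent vectors of length at most $2$, namely suitable columns of $2P$. Randomly rounding coefficients in this basis shows that its covering radius is at most $\sqrt r$.

Let $v_r\le(2\pi e/r)^{r/2}$ be the volume of the unit ball. Comparing volumes of Voronoi cells shows that $\Gamma$ has at most $v_r(4\sqrt r/\lambda)^r$ points of norm at most $3\sqrt r$.

The density of $X$ is at most
$$\frac{\Gamma(d/2)}{\Gamma((d-r)/2)\,(\pi d)^{r/2}}\le1,$$
where $\Gamma(\cdot)$ denotes the gamma function. Also, $\mathbb P(\|X\|>2\sqrt r)\le1/4$. It follows that
$$\mathbb P\Big(\operatorname{dist}(X,\Gamma)\le\frac{\lambda\sqrt r}{300}\Big)\le\frac14+v_r^2\Big(\frac{4r}{300}\Big)^r\le\frac14+\Big(\frac{8\pi e}{300}\Big)^r\le\frac12.$$
Distance to $\Gamma$ is $1$-Lipschitz and vanishes at $Y$. Using Lemma 3.2 again,
$$\Delta(S)\ge\tfrac1{300}\,2^{\iota(S)/r}\sqrt{r/d}\ge\tfrac1{300}\,2^{b(r)}\sqrt{r/d}.\tag{12}$$

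**Step 2: the fourth-cumulant test.** Suppose $C_0d^{4/5}\le r\le\alpha_0d$, where $C_0$ is a large absolute constant and $\alpha_0$ is a small one. For $x\in\mathbb R$ and $y\in V$, define
$$\phi(x)=e^2\cos2x-4e^{1/2}\cos x+3,\qquad \Psi(y)=\sum_z\phi(y_z/\sqrt\alpha).$$
Both $\phi$ and $\phi''$ have mean zero under the standard normal law. Thus $\mathbb E\Psi(G)=0$, and the odd function $\phi'$ has no linear Hermite component. Lemma 3.1 gives
$$\mathbb E\|\nabla\Psi(G)\|^2\le C\tau^2/\alpha^4.$$
Everywhere on $V$ we also have $\|\nabla\Psi\|^2\le Cd/\alpha$ and $\|\nabla^2\Psi\|_{\mathrm{op}}\le C/\alpha$.

Each $Y_z/\sqrt\alpha$ is a Rademacher sum of variance one whose coefficients are at most $\sqrt\alpha$ in absolute value. Their fourth powers sum to $\beta=\tau^2/(d\alpha^2)\le\alpha$. Expanding $\log\cos$ gives, for $t\in\{1,2\}$,
$$e^{t^2/2}\,\mathbb E\cos(tY_z/\sqrt\alpha)=1-t^4\beta/12+O(\alpha\beta).$$
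Hence $\mathbb E\Psi(Y)=-(1+O(\alpha))\,\tau^2/\alpha^2$.

Flipping $\sigma_z$ moves $Y$ by plus or minus the $z$th column of $2P$, whose squared length is $4\alpha$. It therefore changes $\Psi(Y)$ by at most $2|\nabla\Psi(Y)_z|+C$. Efron–Stein gives $\operatorname{Var}\Psi(Y)\le Cd/\alpha$. The Gaussian Poincaré inequality gives the same bound for $\Psi(G)$. These variances are small compared with the squared gap between the means, because
$$\frac{d/\alpha}{\tau^4/\alpha^4}\le\frac1{d\alpha^5}\le C_0^{-5}.$$

Consider any coupling of $Y$ and $G$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have both
$$|\Psi(Y)-\Psi(G)|\ge\frac{\tau^2}{2\alpha^2}\qquad\text{and}\qquad\|\nabla\Psi(G)\|\le\frac{C\tau}{\alpha^2}.$$
On this event, Taylor's formula gives
$$\tau^2/2\le C\tau\|Y-G\|+C\alpha\|Y-G\|^2,$$
so $\|Y-G\|\ge c\tau$. Thus $W_1(Y,G)\ge c\tau/2$. In the present range $\tau\ge d^{1/10}$, so the error in (1) is negligible, and
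$$\Delta(S)\ge c'\tau\ge c'r^2/d^{3/2}.\tag{13}$$
Together, (12) and (13) prove the theorem in this range.

**Step 3: the remaining sizes.** Suppose $r<C_0d^{4/5}$. Since $h(1/4)>0.81$, we have $j=j(r)\le n/4$ for large $n$. Now $r\le2^{nh(j/n)}$, and $\frac32h(x)-x<1$ on $[0,1/4]$. By (3),
$$r^{3/2}\le2^jd\le C\,2^{b(r)}d.$$
The second term of the theorem is therefore at most a constant times the first, and (12) suffices.

Suppose instead that $r>\alpha_0d$. Deleting coordinates cannot increase $W_1$. Applying (13) to a subset of size $\lfloor\alpha_0d\rfloor$ gives $\Delta(S)\ge c\sqrt d$. Both terms in the theorem are at most $\sqrt d$, because $b(r)\le n/2$. ∎

## 6 Scope and implications

**Leading coordinates are a poor choice.** If $r\le d/2$ is a power of two, the first $r$ rows of $H$ consist of repeated copies of the Walsh–Hadamard matrix of order $r$. Then $2^{\iota(S)}=r^{r/2}$, and (12) gives $\Delta(S)\ge r/(300\sqrt d)$. At $r\asymp\sqrt d$ this is bounded away from zero, while a random set of the same size has distance about $d^{-0.14}$.

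**An explicit set reaches the threshold.** Let $S$ consist of the $r$ lightest points that vanish on $J_1$. Then (R2) holds with $i=1$. Every $S^{(i)}$ lies in the Hamming ball of radius $k=j(Kr)$ about zero, which is $k$-independent. Since $\tau\le r^{3/2}/d$ for every set and $\gamma_*<2/3$, equation (11) gives $\Delta(S)\to0$ whenever $r\le d^\gamma$ with $\gamma<\gamma_*$.

**The first obstruction is purely arithmetic.** Take $r=d^\gamma$ random coordinates with $\gamma_*<\gamma<3/4$. Their Wasserstein distance diverges. However, (7) and Pinsker's inequality show that, with high probability over $S$, the smoothed vector $Y^\varepsilon$ is asymptotically Gaussian in total variation. The noise level required is only $\varepsilon=d^{h^{-1}(\gamma)-1/2+o(1)}$ per coordinate.

## 7 Numerical illustration

The table evaluates the proved exponent. The last row gives the exponent of the benchmark $r/\sqrt d$.

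| $\gamma$ | $0$ | $0.25$ | $0.5$ | $0.659$ | $0.75$ | $0.851$ | $0.9$ | $1$ |
|---|---|---|---|---|---|---|---|---|
| $\omega(\gamma)$ | $-0.50$ | $-0.33$ | $-0.14$ | $0.00$ | $0.09$ | $0.20$ | $0.30$ | $0.50$ |
| $\gamma-\frac12$ | $-0.50$ | $-0.25$ | $0.00$ | $0.16$ | $0.25$ | $0.35$ | $0.40$ | $0.50$ |

## Appendix A. Auxiliary details

### A.1 Large members of a small down-set

*Proof of Lemma 3.3(a).* For $p\ge1$, every down-set satisfies
$$\sum_{I\in\mathcal M}(2^p-1)^{|I|}\le|\mathcal M|^p.$$
To see this by induction, split $\mathcal M$ according to the last element of the ground set. The two sections are down-sets of sizes $x\ge y$. We have $x^p+(2^p-1)y^p\le(x+y)^p$, because $(x+y)^p-x^p$ is nondecreasing in $x$.

The fraction of members with $|I|>n/2$ is therefore at most $2^{(p-1)(1-\delta)n}(2^p-1)^{-n/2}$. Since $\log_2(2^p-1)=2(p-1)+O((p-1)^2)$, a fixed $p$ close enough to one makes this fraction exponentially small. For large $n$ it is below $1/n$, which proves the claim. ∎

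### A.2 One-sided concentration

*Proof of Lemma 3.3(b).* We use induction on the ground set, the empty case being trivial. Let $\mathcal G_0\supseteq\mathcal G_1$ be the sections of $\mathcal G$ without and with the last element. Let $g_0\ge g_1$ be their probabilities under the $2p$-random law, and put $y=g_1/g_0$.

If $A$ contains the last element, we can either use $\mathcal G_1$, or pay one and use $\mathcal G_0$. By induction, the expectation is at most
$$\frac{1-p+p\min\{1/y,2\}}{g_0}\le\frac{1+2p(1-y)}{g_0}\le\frac1{g_0\big(1-2p(1-y)\big)}.$$
The first inequality uses $\min\{1/y,2\}\le3-2y$ on $[0,1]$. The final denominator is $\mathbb P(A'\in\mathcal G)$. ∎

### A.3 The convex minorant

*Proof of Lemma 4.4.* For $\zeta=x+iy$,
$$\psi(\zeta)=(\cosh^2x-\sin^2y)e^{-2x^2}\le e^{-x^2}.$$
On the strip, $\psi<1$ except at zero, where $-\log\psi=|\zeta|^2+O(|\zeta|^4)$. By compactness, there is $a\in(0,1/2)$ with $-\log\psi\ge2a|\zeta|^2$ throughout the strip.

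The even function $g=-\log\psi-a|\zeta|^2$ is smooth and convex on some disc $|\zeta|\le t_0$. Choose a smaller centered disc on which $|\nabla g|\le at_0$. Let $\tilde g$ be the supremum of the tangent planes of $g$ at points of this smaller disc.

Then $\tilde g$ is even, convex and $at_0$-Lipschitz. It equals $g$ on the smaller disc and is at most $g$ on the larger one. On the rest of the strip,
$$\tilde g(\zeta)\le at_0|\zeta|\le a|\zeta|^2\le g(\zeta).$$
Take $\Phi=\tilde g+a|\zeta|^2$. ∎
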